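# Tail Bounds for Functionals of Independent Variables with a Prescribed Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the classical bounds for concentration and for anti-concentration can be multiplied. Let $F$ be a function of independent random variables that has bounded differences, or satisfies coordinatewise conditions of Bennett type. Let $L$ be a sum of real functions of the individual variables. The probability that $F$ exceeds its mean by $x$ while $L$ falls in a given interval is at most an absolute constant times the product of the McDiarmid (or Bennett) bound and the Kolmogorov–Rogozin bound. Talagrand's convex distance inequality improves in the same way, up to a factor polynomial in the distance. Hence the three inequalities keep their usual exponents, with prefactors free of the sample size, for an i.i.d. sample conditioned on a typical value of an aperiodic integer sum with finite variance. We apply the results to the regeneration blocks of a Markov chain.

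*AMS subject classification:* Primary 60E15, Secondary 60J10, 60K05.

*Keywords and phrases:* Probability inequalities, concentration function, convex distance, regenerative method.

## 1 Introduction

Let $X$ be a positive Harris recurrent Markov chain on a Polish space, with an accessible atom $A$. The visits to $A$ cut its path into i.i.d. blocks $\mathcal B_1,\mathcal B_2,\dots$ of lengths $s_1,s_2,\dots$. Fixing the first visit, the last visit and the number $l_n$ of visits up to time $n$ amounts to prescribing a sum $s_1+\dots+s_m$. This led Bertail and Clémençon [3] to look for bounds on

$$\mathbb P\Big(\sum_{j\le m}S_j\ge x,\ \sum_{j\le m}s_j=\ell\Big),$$

where $S_j$ is a function of $\mathcal B_j$, that show both Bennett's exponential term and the factor $m^{-1/2}$ of the local limit theorem.

We ask whether a general principle lies behind such an estimate. *If a concentration inequality bounds one event, and an anti-concentration inequality bounds another event determined by the same independent variables, does the product of the two bounds control their intersection?* The events may be strongly dependent, so only the minimum of the two bounds is obvious. The difference matters when one conditions on a sum. Dividing by the probability of the conditioning event then costs a factor $\sqrt m$, which inflates the scale of the deviations by $\sqrt{\log m}$.

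We prove that the answer is yes for the inequalities of Bennett and McDiarmid, paired with that of Kolmogorov and Rogozin. The exponents are unchanged, the constant is absolute, and the functional need not be a sum. The answer is also yes for Talagrand's convex distance inequality [18], under one or several constraints, up to a factor polynomial in the distance. It is no for Azuma's martingale inequality.

The closest results concern linear functionals. Lemma 2 of [3] deals with bounded i.i.d. pairs, although its prefactor needs a correction (see Remark 4). The paper [4] deals with weighted sums of Bernoulli variables whose total is prescribed. Both use the Esscher transformation, which preserves independence only for additive functionals. For Rademacher sums, the case where the two sums coincide is treated in [8].

For nonlinear functionals, the results we know of use special structure of the conditioned law. This includes negative dependence [14], permutation symmetry [17], conditions on the generator of a bridge [6], and convexity of a single-site potential up to a bounded perturbation [12]. In particular, Adamczak and Polaczyk [1] proved the convex distance inequality, with exponent $t^2/84$ and no prefactor, for independent Bernoulli variables conditioned on their sum. Our bounds carry a prefactor, but they need no such structure and they have Talagrand's exponent $t^2/4$.

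Section 2 isolates the property of a prescribed sum that we use, proves the two main theorems from two lemmas, and draws consequences. Section 3 contains the proofs of the lemmas.

## 2 Local Probability Inequalities for Functionals of Independent Variables

Let $\xi=(\xi_1,\dots,\xi_m)$ have independent coordinates with values in Polish spaces and laws $P_1,\dots,P_m$. Events are identified with subsets of the product space. We write $\xi_J=(\xi_j)_{j\in J}$, and $\mathbb E_j$ denotes integration in $\xi_j$ alone. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

We consider square integrable functionals $F=F(\xi)$ satisfying one of the following conditions.

**(B)** For every $j$, almost surely, $F-\mathbb E_jF\le M$ and $\mathbb E_j(F-\mathbb E_jF)^2\le\sigma_j^2$, where $M>0$ and the $\sigma_j$ are constants. With $\sigma^2=\sum_j\sigma_j^2>0$ and $H(u)=(1+u)\log(1+u)-u$, we then set

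$$\Gamma(x)=\exp\Big\{-\frac{\sigma^2}{M^2}H\Big(\frac{Mx}{\sigma^2}\Big)\Big\}.$$

**(M)** For every $j$, changing $\xi_j$ alone changes $F$ by at most $c_j$, and $\sum_jc_j^2>0$. We then set

$$\Gamma(x)=\exp\Big\{-\frac{2x^2}{\sum_jc_j^2}\Big\}.$$

In both cases it is classical that $\mathbb P(F-\mathbb EF\ge x)\le\Gamma(x)$ for $x\ge0$. The convex distance from a point $z$ to a set $D$ is

$$d_T(z,D)=\sup_{a\in\mathbb R_+^m,\ \|a\|\le1}\ \inf_{z'\in D}\ \sum_ja_j\mathbb I_{\{z_j\ne z_j'\}},$$

where $\|\cdot\|$ is the Euclidean norm. Talagrand's inequality states that $\mathbb P(D)\,\mathbb P(d_T(\xi,D)\ge t)\le e^{-t^2/4}$.

For a real random variable $Y$ and $h>0$, let $Q(Y;h)=\sup_a\mathbb P(a\le Y\le a+h)$. The Kolmogorov–Rogozin inequality [16] provides an absolute constant $C_0\ge1$ such that, for independent real variables $L_j$,

$$Q\Big(\sum_jL_j;h\Big)\le C_0\Big(\sum_j\big(1-Q(L_j;h)\big)\Big)^{-1/2}.\tag{1}$$

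### 2.1 The multiscale approach

A prescribed sum remains unlikely even after most of the variables have been revealed. This is the only property we use. Fix $v\in[0,1]^m$, put $v(J)=\sum_{j\in J}v_j$, and assume that $V=\sum_{j\le m}v_j>0$.

**Definition.** Let $d>0$. An event $U$ is *$(v,d)$-thin* if, for every $J$ with $v(J)>0$,

$$\mathbb P(U\mid\xi_{J^c})\le v(J)^{-d/2}\quad\text{almost surely.}$$

Measurable subsets of thin events are thin. Since probabilities are at most 1, a thin event satisfies

$$\mathbb P(U\mid\xi_{J^c})\le\Big(\frac2{1+v(J)}\Big)^{d/2}\quad\text{for every }J.\tag{2}$$

Let $L_j=L_j(\xi_j)$ be real variables and let $I$ be an interval of length at most $h$. By (1), the event $\{\sum_jL_j\in I\}$ is $(v,1)$-thin with

$$v_j=C_0^{-2}\big(1-Q(L_j;h)\big).\tag{3}$$

There are nonlinear examples too. By Sperner's theorem, every antichain in $\{0,1\}^m$ is $(v,1)$-thin under the uniform law, with all $v_j=1$.

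The proof of Theorem 1 rests on a cancellation. For a deviation of $y\ge1$ standard units, we reserve a fraction of order $y^{-2}$ of the variables, too small to affect the exponent. These variables produce a local factor of order $y/\sqrt V$. The others produce the factor $1/y$ which, as Talagrand showed [19], is missing from the usual exponential bounds. The two powers of $y$ cancel.

For Theorem 2 we run Marton's coupling [11] in a random order. The entropy $\frac d2\log V$ due to the constraint then appears mostly at the last steps, where it costs little to transport.

### 2.2 Main results

**Theorem 1** *Let $U$ be $(v,1)$-thin and let $F$ satisfy (B) or (M). Then, for all $x\ge0$,*

$$\mathbb P\big(\{F-\mathbb EF\ge x\}\cap U\big)\le\frac C{\sqrt V}\,\Gamma(x).\tag{4}$$

*In particular, for any real variables $L_j=L_j(\xi_j)$ and any interval $I$ of length at most $h$,*

$$\mathbb P\Big(F-\mathbb EF\ge x,\ \sum_jL_j\in I\Big)\le\frac{C\,\Gamma(x)}{\sqrt{\sum_j(1-Q(L_j;h))}}.\tag{5}$$

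**Theorem 2** *Let $D,D'$ be Borel sets such that $d_T(z,D)\ge t\ge0$ for all $z\in D'$. Let $k\in\{0,1,2\}$, and suppose that at least $k$ of the two sets are $(v,d)$-thin. Then*

$$\mathbb P(D)\,\mathbb P(D')\le\Big\{\frac{300}V\Big(1+\frac{t^2}{4d}\Big)\Big\}^{kd/2}e^{-t^2/4}.\tag{6}$$

The case $k=0$ is Talagrand's inequality. Three remarks delimit these statements.

**Remark 1** (ON SHARPNESS) Let $F=\sum_jL_j$ be a sum of $m$ independent symmetric signs, and let $I=\{x\}$, where $x\ge0$ is an integer with the parity of $m$. For $x=o(m^{3/4})$, the left side of (5) is equivalent to $\sqrt{2/(\pi m)}\,e^{-x^2/(2m)}$. So (5) is attained up to a constant, and no missing factor remains to be inserted.

One cannot replace the Kolmogorov–Rogozin bound in (5) by $Q(\sum_jL_j;h)$. Let $L_j$ be $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,2^m\}$, and let $F$ count the zeros. Then $Q(\sum_jL_j;\frac12)$ and $\mathbb P(F-\mathbb EF\ge m/2,\sum_jL_j=0)$ both equal $2^{-m}$, while $\Gamma(m/2)=e^{-m/2}$ under (M).

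**Remark 2** (ON MARTINGALES) Theorem 1 does not extend to martingales with bounded increments. Let the $\xi_j$ be symmetric signs, $R_j=\xi_1+\dots+\xi_j$, $m$ even and $U=\{R_m=0\}$. Put

$$Y=-\sum_{1\le k\le m/2}a_k\,\mathrm{sgn}(R_{m-k})\,\xi_{m-k+1},\qquad a_k\propto k^{-1/2},\quad\sum_ka_k^2=1.$$

Azuma's inequality gives $\mathbb P(Y\ge x)\le e^{-x^2/2}$, so the analogue of (4) would give $\mathbb E[Y\mid U]\le C$. Given $U$ and the past, however, $\xi_{m-k+1}$ has mean $-R_{m-k}/k$. Given $U$, the variable $R_{m-k}$ has second moment at least $k/2$ and fourth moment at most $3k^2$, hence mean absolute value at least $c\sqrt k$. Therefore

$$\mathbb E[Y\mid U]\ge c\sum_ka_kk^{-1/2}\ge c\sqrt{\log m}.$$

This is a discrete form of a phenomenon found by Jeulin and Yor [10].

**Remark 3** (ON THE PREFACTORS) The proof gives a large value of $C$ in (4), which we have not tried to reduce. We do not know whether the factor $1+t^2/(4d)$ in (6) can be removed.

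**Proof of Theorem 1:** Inequality (5) follows from (3) and (4). The case $x=0$ of (4) follows from $\mathbb P(U)\le V^{-1/2}$, so let $x>0$.

*Step 1: normalization.* Under (B), rescale so that $M=1$, and put $w_j=\sigma_j^2$ and $\psi(u)=e^u-1-u$. Under (M), put $w_j=c_j^2/4$ and $\psi(u)=u^2/2$. By enlarging the $w_j$ slightly and passing to the limit, we may assume that they are positive.

Let $W=\sum_jw_j$ and let $\lambda>0$ solve $W\psi'(\lambda)=x$. In both cases $\Gamma(x)=e^{W\psi(\lambda)-\lambda x}$. Put $\delta=\min(\lambda,1)$ under (B) and $\delta=\lambda$ under (M), and define

$$\theta=\lambda+\delta,\qquad b^2=W\psi''(\lambda),\qquad y=\delta b,\qquad s=\frac1{1+6y^2}.$$

We have $W\psi(\theta)\le6y^2$. Under (M) the left side equals $2y^2$. Under (B), use $\psi(2\lambda)\le2\lambda^2e^{2\lambda}\le2e\lambda^2e^\lambda$ if $\lambda\le1$, and $\psi(\lambda+1)\le e\cdot e^\lambda$ if $\lambda>1$. Hence

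$$sW\psi(\theta)\le1.\tag{7}$$

*Step 2: ordering the variables.* Relabel the coordinates so that $v_j/w_j$ is nondecreasing in $j$. This step is not available for a general martingale. With $V_k=\sum_{j>k}v_j$ and $W_k=\sum_{j>k}w_j$, we get

$$W_k/W\le V_k/V,\qquad0\le k\le m.\tag{8}$$

Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and $Y_k=\mathbb E[F\mid\mathcal F_k]-\mathbb EF$. The increments are $Y_j-Y_{j-1}=\mathbb E[F-\mathbb E_jF\mid\mathcal F_j]$. Under (B) they are at most $1$ and have conditional variance at most $w_j$. Under (M) they lie in $\mathcal F_{j-1}$-measurable intervals of length $c_j$. The Laplace transform bounds of Bennett and Hoeffding give

$$\mathbb E\big[e^{\theta(Y_l-Y_k)}\mid\mathcal F_k\big]\le e^{W_k\psi(\theta)},\qquad k\le l\le m.\tag{9}$$

For $i\ge0$, let $k_i$ be the least $k$ such that $V_k\le4^{-i}sV$. By (8), $k_i=m$ for all large $i$. Since $v_j\le1$, minimality gives $1+V_{k_i}\ge4^{-i}sV$. From (7), (8) and (2) we obtain

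$$W_{k_i}\psi(\theta)\le4^{-i},\qquad\mathbb P(U\mid\mathcal F_{k_i})\le2^iq,\qquad\text{where }q=\sqrt{\frac2{sV}}.\tag{10}$$

*Step 3: the reserved variables.* We claim that

$$\mathbb E\big[e^{\theta(Y_m-Y_{k_0})}\mathbb I_U\mid\mathcal F_{k_0}\big]\le360\,q.\tag{11}$$

Let $\varphi(z)=e^z-1-z\ge0$. For $\varepsilon>0$ and real $z$,

$$e^{z-\varepsilon}-1\le\varphi(z)/\varepsilon.\tag{12}$$

This is clear for $z\le0$. For $z>0$ we have $z-\varepsilon\le z^2/(4\varepsilon)\le\varphi(z)/\varepsilon$, and so

$$e^{z-\varepsilon}-1\le e^{-\varepsilon}\big(\varphi(z)+z-\varepsilon\big)\le e^{-\varepsilon}(1+\varepsilon)\frac{\varphi(z)}\varepsilon\le\frac{\varphi(z)}\varepsilon.$$

Take $\varepsilon_i=\frac13(\frac23)^i$, so that $\sum_{i\ge0}\varepsilon_i=1$. Put

$$\Delta_i=\theta(Y_{k_{i+1}}-Y_{k_i}),\qquad Z_i=\exp\sum_{l<i}(\Delta_l-\varepsilon_l).$$

By (12), $Z_{i+1}-Z_i\le Z_i\varphi(\Delta_i)/\varepsilon_i$. Summing over $i$ gives

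$$e^{\theta(Y_m-Y_{k_0})-1}\le1+\sum_{i\ge0}\frac{Z_i\,\varphi(\Delta_i)}{\varepsilon_i}.\tag{13}$$

The $i$-th term of the series is nonnegative and $\mathcal F_{k_{i+1}}$-measurable. Since $\Delta_i$ is conditionally centered, (9) and (10) yield

$$\mathbb E[\varphi(\Delta_i)\mid\mathcal F_{k_i}]\le e^{4^{-i}}-1\le2\cdot4^{-i},\qquad\mathbb E[Z_i\mid\mathcal F_{k_0}]\le e.$$

Multiply (13) by $\mathbb I_U$ and condition the $i$-th term successively on $\mathcal F_{k_{i+1}}$, $\mathcal F_{k_i}$ and $\mathcal F_{k_0}$. By (10), the left side of (11) is at most

$$e\,q\Big(1+\sum_{i\ge0}\frac{2^{i+1}\cdot2\cdot4^{-i}\cdot e}{\varepsilon_i}\Big)=e(1+48e)\,q\le360\,q.$$

*Step 4: cancellation.* By Markov's inequality, (11) and the bound $\mathbb P(U\mid\mathcal F_{k_0})\le q$,

$$\mathbb P\big(\{Y_m\ge x\}\cap U\mid\mathcal F_{k_0}\big)\le360\,q\,\min\big(1,e^{\theta(Y_{k_0}-x)}\big).$$

The next estimate, proved in §3.1, follows from the comparison inequalities of Bentkus [2] and Pinelis [15].

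**Lemma 3** (THE MISSING FACTOR) *For $0\le k\le m$,*

$$\mathbb E\min\big(1,e^{\theta(Y_k-x)}\big)\le C\,\Gamma(x)\min(1,2/y).$$

Since $q=\sqrt{2(1+6y^2)/V}$ and $\sqrt{1+6y^2}\,\min(1,2/y)\le5$, taking expectations proves (4). $\square$

**Proof of Theorem 2:** We may assume that both sets have positive probability.

*Step 1: the entropy profile.* For a Borel set $D$ with $\mathbb P(D)>0$, put

$$f_J=\frac{\mathbb P(D\mid\xi_J)}{\mathbb P(D)},\qquad\mathcal E(J)=\mathbb E[f_J\log f_J].$$

By Jensen's inequality, $\mathcal E$ is nondecreasing for inclusion. Let $J_p$ contain each index independently with probability $p$, and let $\bar{\mathcal E}(p)=\mathbb E\,\mathcal E(J_p)$. This polynomial is nondecreasing on $[0,1]$, with $\bar{\mathcal E}(0)=0$ and $\bar{\mathcal E}(1)=\log(1/\mathbb P(D))$. Define

$$r(D)=\int_0^1\sqrt{2\bar{\mathcal E}'(p)}\,dp.$$

Averages of entropies over subsets go back to Han [9]. Bounding a transport distance by the integrated square root of an entropy derivative is the idea of Otto and Villani [13], who use it along a diffusion.

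By the Cauchy–Schwarz inequality, every $D$ satisfies

$$r(D)^2\le2K,\qquad K=\log\frac1{\mathbb P(D)}\ge0.\tag{14}$$

*Step 2: thin sets.* We show that a $(v,d)$-thin set $D$ satisfies

$$r(D)^2\le2K+d\log(1+K/d)+5d,\qquad K=\log\frac{(2/V)^{d/2}}{\mathbb P(D)}\ge0.\tag{15}$$

Let $0<s\le1$. For each $j$ with $v_j>0$,

$$\mathbb E\Big[\frac{v_j}{v(J_s)};\ j\in J_s\Big]=s\,v_j\,\mathbb E\frac1{v_j+v(J_s\setminus\{j\})}\ge s\,v_j\,\mathbb E\frac1{1+v(J_s)}.$$

The left sides sum to at most $1$, so $\mathbb E[1/(1+v(J_s))]\le1/(sV)$. By (2),

$$\mathcal E(J^c)\le\log\frac1{\mathbb P(D)}+\frac d2\log\frac2{1+v(J)}.$$

Taking $J=J_s$ and using Jensen's inequality, we obtain

$$\bar{\mathcal E}(1-s)\le K+\frac d2\log\frac1s.\tag{16}$$

Put $s_*=d/(K+d)$ and $\omega(s)=\min(1,\sqrt{s/s_*})$. Then $\int_0^1ds/\omega(s)=1+s_*$. Integration by parts and (16) give

$$\int_0^1\bar{\mathcal E}'(1-s)\,\omega(s)\,ds=\int_0^{s_*}\bar{\mathcal E}(1-s)\,\omega'(s)\,ds\le K+d+\frac d2\log\frac1{s_*}.$$

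By the Cauchy–Schwarz inequality,

$$r(D)^2\le2(1+s_*)\Big(K+d+\frac d2\log\frac1{s_*}\Big)=2K+4d+d\log\frac1{s_*}+d\,s_*\log\frac1{s_*}.$$

Since $1/s_*=1+K/d$ and $s_*\log(1/s_*)\le1$, this proves (15).

*Step 3: coupling.* The following lemma is proved in §3.2.

**Lemma 4** (MARTON'S COUPLING IN RANDOM ORDER) *If $\mathbb P(D)>0$, there is a pair $(\eta,\xi)$, where $\eta$ has law $\mathbb P(\cdot\mid D)$ and $\xi$ has the product law, such that*

$$\sum_j\mathbb E\big[\mathbb P(\eta_j\ne\xi_j\mid\eta)^2\big]\le r(D)^2\qquad\text{and}\qquad\sum_j\mathbb E\big[\mathbb P(\eta_j\ne\xi_j\mid\xi)^2\big]\le r(D)^2.$$

Take such pairs $(\eta,\xi)$ for $D$ and $(\eta',\xi)$ for $D'$, with $\eta$ and $\eta'$ conditionally independent given $\xi$. Let $a(z)$ attain the supremum defining $d_T(z,D)$. It can be chosen to depend only on the family of sets $J$ for which $z_J$ belongs to the projection of $D$. It then takes finitely many values and is universally measurable.

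As $\eta\in D$ and $\eta'\in D'$ almost surely,

$$\begin{aligned}t&\le\mathbb E\sum_ja_j(\eta')\big(\mathbb I_{\{\eta'_j\ne\xi_j\}}+\mathbb I_{\{\eta_j\ne\xi_j\}}\big)\\&=\mathbb E\sum_ja_j(\eta')\big(\mathbb P(\eta'_j\ne\xi_j\mid\eta')+\mathbb P(\eta_j\ne\xi_j\mid\xi)\big)\le r(D')+r(D).\end{aligned}$$

The last step is the Cauchy–Schwarz inequality. Hence $t^2/4\le\frac12\big(r(D)^2+r(D')^2\big)$.

*Step 4: conclusion.* Use (15) for $k$ thin sets among $D,D'$ and (14) for the others. Call the two parameters $K$ and $K'$, so that

$$\mathbb P(D)\,\mathbb P(D')=(2/V)^{kd/2}e^{-K-K'}.$$

If $K+K'\ge t^2/4$, then (6) is immediate. Otherwise both $K$ and $K'$ are at most $t^2/4$, and Step 3 gives

$$\frac{t^2}4\le K+K'+\frac{kd}2\Big(\log\Big(1+\frac{t^2}{4d}\Big)+5\Big).$$

Since $2e^5\le300$, this proves (6). $\square$

### 2.3 Conditioned samples and regeneration blocks

We write $\mathbb P_U=\mathbb P(\cdot\mid U)$. The mean $\mathbb EF$ and the conditions (B) and (M) still refer to the product law.

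**Corollary 5** *Let the $\xi_j$ be i.i.d. Let $L(\xi_1)$ be a square integrable $\mathbb Z^d$-valued variable that is not supported on a coset of a proper subgroup, and let $R>0$. There is a constant $C'$, depending only on $R$ and the law of $L(\xi_1)$, with the following property. Suppose that $\|\ell-m\mathbb EL(\xi_1)\|\le R\sqrt m$ and that $U=\{\sum_{j\le m}L(\xi_j)=\ell\}$ has positive probability. Then, for every Borel set $D$ and $t\ge0$,*

$$\mathbb P_U(D)\,\mathbb P_U\big(d_T(\xi,D)\ge t\big)\le C'(1+t^2)^d\,e^{-t^2/4}.\tag{17}$$

*If $d=1$, then also $\mathbb P_U(F-\mathbb EF\ge x)\le C'\,\Gamma(x)$ for all $x\ge0$ and all $F$ satisfying (B) or (M).*

**Proof:** The lattice local limit theorem [5, §22] states that, uniformly in $\ell\in\mathbb Z^d$ as $n\to\infty$,

$$n^{d/2}\,\mathbb P\Big(\sum_{j\le n}L(\xi_j)=\ell\Big)=\phi\Big(\frac{\ell-n\mathbb EL(\xi_1)}{\sqrt n}\Big)+o(1),$$

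where $\phi$ is the centered Gaussian density with the covariance of $L(\xi_1)$. So $U$ is $(v,d)$-thin, with all $v_j$ equal to a positive constant depending on that law. The same theorem bounds $m^{d/2}\mathbb P(U)$ from below, since small values of $m$ contribute only finitely many pairs $(m,\ell)$. Now apply Theorem 1, and Theorem 2 with $k=2$ to $D\cap U$ and a Borel subset of full measure of $\{d_T(\cdot,D)\ge t\}\cap U$. $\square$

For independent Bernoulli variables with arbitrary parameters in $(0,1)$, conditioned on any value $0<\ell<m$ of their sum, (17) holds with $d=1$ and an absolute constant. Indeed, an exponential tilt leaves $\mathbb P_U$ unchanged and makes $\ell$ the mean of the sum, and an integer mean of such a sum is a mode [7]. With $h=1/2$ in (3), the variance is at most $C_0^2V$, so Chebyshev's inequality gives $\mathbb P(U)\ge c(1+V)^{-1/2}$. Apply Theorem 2 with $k=2$ if $V\ge1$, and with $k=0$ otherwise. For large $t$ this improves the bound of [1].

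We now return to the setting of [3, Lemma 2].

**Corollary 6** *Let $(S_j^*,L_j^*)$ be i.i.d. centered pairs with unit variances and correlation $\rho$. Assume that $|S_j^*|\le B_1$, $|L_j^*|\le B_2$ and that $L_j^*$ is lattice. Set $B^2=B_1^2+B_2^2$. Then, for $y\ge0$ and real $\ell$,*

$$\mathbb P\Big(\sum_{j\le m}S_j^*\ge y\sqrt m,\ \sum_{j\le m}L_j^*=\ell\sqrt m\Big)\le\frac{CB_2}{\sqrt m}\exp\Big\{-\frac{m(1+|\rho|)}{B^2}H\Big(\frac{B\|(y,\ell)\|}{(1+|\rho|)\sqrt m}\Big)\Big\}.$$

**Proof:** Let $u$ be a unit vector with $u_1\ge0$ and $(y,\ell)=\|(y,\ell)\|u$. The sum $F=\sum_j(u_1S_j^*+u_2L_j^*)$ satisfies (B) with $M=B$ and $\sigma_j^2=1+|\rho|$. On the event considered, $F\ge\sqrt m\,\|(y,\ell)\|$.

For any atom $a$ of $L_1^*$, we have $1\le\mathbb E(L_1^*-a)^2\le4B_2^2\,\mathbb P(L_1^*\ne a)$. Thus $1-Q(L_1^*;h)\ge1/(4B_2^2)$ when $h$ is smaller than the span, and (5) applies. $\square$

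**Remark 4** (ON A CONSTANT IN [3]) Lemma 2 of the preprint [3] has the same exponent. Its prefactor is $e^{3/2}\big(h/(2\pi\sqrt m)+4c_*B/m\big)$, where $h$ is the span, and Remark 3 there leaves open the best universal value of $c_*$. No finite value works.

To see this, let $S^*$ be a symmetric sign. Independently, let $L$ take each of the values $\pm N$ with probability $(1-\varepsilon)/2$ and each of $0,\pm1$ with probability $\varepsilon/3$, and let $L^*$ be $L$ standardized. Fix an even $m$, take $y=\ell=0$, and let $\varepsilon\to0$ and the integer $N\to\infty$. Then $h\to0$ and $B\to\sqrt2$, so the prefactor tends to $4\sqrt2e^{3/2}c_*/m$. The probability has lower limit at least $\frac12\binom m{m/2}2^{-m}\ge(8m)^{-1/2}$, which is larger when $m$ is large. Corollary 6 is a valid replacement.

**Corollary 7** *Let $X$ be the chain of Section 1, with any initial law $\nu$. Let $\alpha=\mathbb Es_1$, and let $h>0$ satisfy $Q(s_1;h)<1$. If $F=F(\mathcal B_1,\dots,\mathcal B_m)$ satisfies (B) or (M), then for all $n$ and all $x\ge0$,*

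$$\mathbb P_\nu\big(F-\mathbb EF\ge x,\ l_n=m+1\big)\le\frac{C(1+\alpha/h)}{\sqrt{m(1-Q(s_1;h))}}\,\Gamma(x).$$

**Proof:** Let $\tau_A$ be the time of the first visit to $A$. The pair $(\tau_A,s_{m+1})$ is independent of $(\mathcal B_1,\dots,\mathcal B_m)$. Given this pair, $l_n=m+1$ means that $\sum_{j\le m}s_j$ belongs to $(n-\tau_A-s_{m+1},\,n-\tau_A]$. Cover this interval by at most $1+s_{m+1}/h$ intervals of length $h$, apply (5) to each, and integrate. $\square$

The block lengths need neither truncation nor a second moment here, and $F$ may be nonlinear in the blocks.

## 3 Technical Details - Proofs of Lemmas 3 and 4

### 3.1 Proof of Lemma 3

Define

$$g(z)=\frac1{5!}\int_{-\infty}^0(z-u)_+^5\,e^u\,du=\begin{cases}e^z,&z\le0,\\ \sum_{i=0}^5z^i/i!,&z\ge0,\end{cases}$$

and put $G(z)=g(\theta(z-x))$. The function $G$ is convex and dominates $\min(1,e^{\theta(z-x)})$. By Jensen's inequality, it suffices to bound $\mathbb EG(Y_m)$.

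Let $\Pi_w$ denote a Poisson variable with mean $w$. Put $N=\Pi_W-W$ under (B), and let $N$ be centered Gaussian with variance $W$ under (M). We first show that

$$\mathbb EG(Y_m)\le\mathbb EG(N).\tag{18}$$

Under (M), we use Theorem 2.1 of Pinelis [15]. It states that if a martingale starts at $0$ and its increments lie in predictable intervals of lengths $2\sqrt{w_j}$, then $\mathbb E(Y_m-u)_+^5\le\mathbb E(N-u)_+^5$ for every real $u$. Integration in $u$ gives (18).

Under (B), the comparison goes back to Bentkus [2], and we include a proof. Consider the $C^2$ functions $f$ such that $f''$ is nonnegative, nondecreasing, convex and of polynomial growth. This class contains $G$ and is stable under the semigroup $T_wf(z)=\mathbb Ef(z+\Pi_w-w)$. The generator of the semigroup is

$$\mathcal Af(z)=f(z+1)-f(z)-f'(z)=\int_0^1(1-u)f''(z+u)\,du,$$

so $\mathcal Af$ is nonnegative and convex. For $\zeta\le1$, Taylor's formula and the monotonicity of $f''$ give $f(z+\zeta)\le f(z)+\zeta f'(z)+\zeta^2\mathcal Af(z)$. If $\zeta\le1$ is a centered variable with variance at most $w$, it follows that

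$$\mathbb Ef(z+\zeta)\le f(z)+w\mathcal Af(z)\le f(z)+\int_0^wT_u\mathcal Af(z)\,du=T_wf(z).$$

The second inequality is Jensen's. Applying this conditionally to the increments of $Y$, from the last to the first, proves (18).

Now let $N'$ have the Esscher transform of the law of $N$ with parameter $\lambda$. Thus $N'$ is distributed as $\Pi_{b^2}-W$ under (B), and is Gaussian with variance $b^2$ under (M). We have

$$\mathbb EG(N)=\Gamma(x)\,\mathbb E\chi(N'-x),\qquad\chi(z)=e^{-\lambda z}g(\theta z).$$

For $z\le0$, $\chi(z)=e^{\delta z}$. For $z\ge0$, the bound $\theta\le2\lambda$ gives $g(\theta z)\le4^5e^{\lambda z/2}$. Since $\delta\le\lambda$, we get $\chi(z)\le4^5e^{-\delta|z|/2}$ for all $z$.

The variable $N'$ belongs to any half-open interval of length $1/\delta$ with probability at most $2/(\delta b)=2/y$. In the Gaussian case, this holds because the density is at most $1/b$. In the Poisson case each atom has mass at most $1/b$, and the interval contains at most $2/\delta$ atoms because $\delta\le1$. Cutting the line into such intervals, starting from $x$, yields

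$$\mathbb E\chi(N'-x)\le2\cdot4^5\sum_{i\ge0}e^{-i/2}\,\min(1,2/y).\qquad\square$$

### 3.2 Proof of Lemma 4

First fix an order of the indices, and construct the coordinates of $(\eta,\xi)$ in that order. Suppose that it is the turn of $j$, and let $J$ be the set of its predecessors. Under $\mathbb P(\cdot\mid D)$, the conditional density of coordinate $j$ with respect to $P_j$ is

$$\varrho(\cdot)=f_{J\cup\{j\}}(\eta_J,\cdot)/f_J(\eta_J).$$

Draw $(\eta_j,\xi_j)$ from the maximal coupling of $\varrho P_j$ and $P_j$. The resulting vectors have the required laws.

Given the earlier pairs and $\eta_j$, the event $\{\eta_j\ne\xi_j\}$ has probability $(1-1/\varrho(\eta_j))_+$. Given the earlier pairs and $\xi_j$, it has probability $(1-\varrho(\xi_j))_+$. The later coordinates of $\eta$ depend on what has been drawn so far only through $\eta_{J\cup\{j\}}$, and the later coordinates of $\xi$ are independent of it. Therefore

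$$\mathbb P(\eta_j\ne\xi_j\mid\eta)=\big(1-1/\varrho(\eta_j)\big)_+,\qquad\mathbb P(\eta_j\ne\xi_j\mid\xi)=\mathbb E\big[(1-\varrho(\xi_j))_+\mid\xi\big].$$

The second moments of these two variables are at most

$$\mathbb E\int_{\{\varrho>1\}}\frac{(\varrho-1)^2}\varrho\,dP_j\qquad\text{and}\qquad\mathbb E\int_{\{\varrho<1\}}(1-\varrho)^2\,dP_j,$$

respectively. Taylor's formula at $1$ gives $(u-1)^2\le2\max(1,u)(u\log u-u+1)$ for $u\ge0$. By the chain rule for relative entropy, both second moments are therefore at most

$$2\,\mathbb E\int\varrho\log\varrho\,dP_j=2\big(\mathcal E(J\cup\{j\})-\mathcal E(J)\big).\tag{19}$$

Now give the indices independent arrival times, uniform on $[0,1]$, and use the order of arrival. The law of $\eta$ is the same for every order, and so is the law of $\xi$. Hence each of the two conditional probabilities in the lemma is the average of its versions for fixed orders.

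Given that $j$ arrives at time $p$, its set of predecessors is distributed as $J_p\setminus\{j\}$. Put

$$\mathcal E_j(p)=\mathbb E\big[\mathcal E(J_p\cup\{j\})-\mathcal E(J_p\setminus\{j\})\big].$$

By (19) and the inequalities of Minkowski and Jensen, both conditional probabilities have $L^2$ norm at most

$$\beta_j=\int_0^1\sqrt{2\mathcal E_j(p)}\,dp.$$

Differentiating the polynomial $\bar{\mathcal E}$ gives $\bar{\mathcal E}'=\sum_j\mathcal E_j$. A last use of Minkowski's inequality yields

$$\Big(\sum_j\beta_j^2\Big)^{1/2}\le\int_0^1\Big(2\sum_j\mathcal E_j(p)\Big)^{1/2}dp=r(D).\qquad\square$$
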